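# Broken Randomized Experiments with Baseline Covariates: Sharp Identification and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-compliance, truncation by death and missingness often occur in the same experiment. Liu, Peng, Zhang and Deng (2024) identified the average effect in compliers who survive under both treatments, assuming that principal ignorability holds without covariates. When ignorability holds only given covariates, their result also requires that treatment harms nobody's survival. We remove this requirement, find the exact identified set, and give a necessary and sufficient condition for point identification. We then determine the minimax estimation error, up to constants, for every sample size $n$ and every number $K$ of covariate levels. The rate for the sharp bounds is $\{K/(n\log K)\}^{1/2}$. In a completely randomized experiment with complete data and monotone survival, it becomes $n^{-1/2}+K/(n\log K)+\{\rho K/(n\log^3K)\}^{1/2}$, where $\rho$ bounds the proportion of non-compliers at levels with few surviving compliers. Our estimator for this case is asymptotically normal whenever the first term dominates.

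## 1 Introduction

### 1.1 Broken randomized experiments

Three events can spoil a comparison after treatment has been assigned.

1. *Non-compliance.* The treatment taken differs from the one assigned.
2. *Truncation by death.* The outcome does not exist, as with the wage of an unemployed person.
3. *Missingness.* Survival status or the outcome exists but is not recorded.

Liu et al. (2024) study the three together. Their estimand is the principal average causal effect (PACE) in *survived compliers*, who follow either assignment and survive under either treatment. Their Theorem 1 identifies the PACE, and their Theorem 2 gives a normal limit for the plug-in estimator with complete data. Both rest on principal ignorability without covariates.

**Example 1 (Job training).** In the Job Corps study, survival means employment. Unadjusted principal ignorability says that trained compliers who owe their jobs to training earn as much, on average, as those who would have worked anyway. This is easier to defend among people of the same age, education and work history.

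Conditioning on covariates raises two difficulties. First, the conditional effects must be averaged over survived compliers, whose covariate distribution is not identified. Liu et al. name this as a limitation, and their supplement avoids it by assuming monotone survival, which they regard as false for Job Corps. Second, some covariate levels may contain almost no compliers even when compliance is good overall.

### 1.2 Principal stratification

Principal stratification (Frangakis and Rubin, 2002) covers both complier effects (Angrist et al., 1996) and survivor effects (Zhang and Rubin, 2003). Chen and Flores (2015) bound the effect in survived compliers without principal ignorability. Chen et al. (2026) and Park et al. (2026) give sharp sensitivity bounds for violations of principal ignorability.

Methods based on conditional principal ignorability usually determine the stratum probabilities by a further assumption. Choices include conditional independence (Hayden et al., 2005), monotonicity (Ding and Lu, 2017; Jiang et al., 2022) and a specified odds ratio (Tong et al., 2025). Barnatchez et al. (2026) observe that a violation of monotonicity cancels if it is constant across covariate values.

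The closest minimax result we know is that of Zeng et al. (2024), for the average treatment effect with $K$ covariate levels under overlap. Their upper bound is $n^{-1/2}+K/n$ and their lower bound is $n^{-1/2}+K/(n\log n)$. Our proofs follow the strategy of estimating an approximating function without bias and testing between two nearly indistinguishable priors (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016, 2019). The rate $\{K/(n\log n)\}^{1/2}$ is known for the $L_1$ distance (Jiao et al., 2018) and for sorted probabilities (Han et al., 2018).

### 1.3 Contribution and the article structure

Section 2 extends Theorem 1 of Liu et al. to arbitrary covariates, with no restriction on the joint law of the potential survival indicators. The argument is elementary, and their theorem is the case of a constant covariate.

Section 3 contains the main technical results. We obtain matching upper and lower bounds on the estimation error, including logarithmic factors, with and without monotone survival. Neither result needs a lower bound on the size of a covariate level or on its share of compliers. We also extend the normal limit of Liu et al. to a growing number of levels, up to the boundary beyond which root-$n$ estimation is impossible. Section 4 considers Job Corps, and Section 5 states the limitations. The proofs for Section 3 are in the Supplementary Material.

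## 2 Framework, estimand and identification

### 2.1 Notations and assumptions

Let $X$ be the baseline covariates and $Z$ the binary assignment. Let $D(z)$ and $S(z,d)$ be the binary potential treatment and survival status. The outcome $Y(z,d)$ is defined when $S(z,d)=1$, and is integrable on that event. The indicators $\Delta_S$ and $\Delta_Y\le S\Delta_S$ equal one when $S$ and $Y$ are recorded.

Write $c$ for the event $D(1)>D(0)$. Compliers fall into the strata $G=cl,cp,ch,cd$ according as $(S(1,1),S(0,0))$ equals $(1,1),(1,0),(0,1),(0,0)$.

**Assumption 1 (Consistency).** $D=D(Z)$, $S=S(Z,D)$ and $Y=Y(Z,D)$.

**Assumption 2 (Randomization).** Given $X$, the assignment is independent of all potential variables, and $0<P(Z=1\mid X)<1$.

**Assumption 3 (No defiers).** $D(1)\ge D(0)$.

**Assumption 4 (Exclusion restriction).** $S(z,d)=S(d)$ and $Y(z,d)=Y(d)$.

**Assumption 5 (Nonempty target).** $P(G=cl)>0$.

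**Assumption 6 (Principal ignorability).** For $d=0,1$,
$$E\{Y(d)\mid X,c,S(d)=1,S(1-d)\}=E\{Y(d)\mid X,c,S(d)=1\}.$$

**Assumption 7 (Missingness at random).** $\Delta_S\perp S\mid X,Z,D$ and $\Delta_Y\perp Y\mid X,Z,D,S=1$. The corresponding response probabilities are positive.

The PACE is $\tau=E\{Y(1)-Y(0)\mid G=cl\}$. For constant $X$, these are the assumptions of Liu et al., with their implicit positivity conditions written out. We use the next assumption only where stated.

**Assumption 8 (Constant harm rate).** $P\{S(1)=1\mid X,c,S(0)=1\}$ equals an unknown constant $\xi$.

Monotone survival gives $\xi=1$. Assumption 8 holds automatically for constant $X$.

### 2.2 Identification of the PACE

Define the observable functions
$$
\begin{aligned}
p_{zd}(x)&=P(D=d\mid X=x,Z=z),\\
s_{zd}(x)&=E(S\mid X=x,Z=z,D=d,\Delta_S=1),\\
y_{zd}(x)&=E(Y\mid X=x,Z=z,D=d,\Delta_Y=1).
\end{aligned}
$$
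Means over empty cells and ratios $0/0$ are set to zero. We omit the argument $x$ when convenient.

The cell $(Z,D)=(d,d)$ contains the compliers and the non-compliers who always take $d$. The cell $(1-d,d)$ contains only the latter. Subtraction gives
$$
\begin{aligned}
p_c&:=P(c\mid X)=p_{11}-p_{01},\\
q_d&:=P\{c,S(d)=1\mid X\}=p_{dd}s_{dd}-p_{1-d,d}\,s_{1-d,d},\\
a_d&:=E\{1_cS(d)Y(d)\mid X\}=p_{dd}s_{dd}y_{dd}-p_{1-d,d}\,s_{1-d,d}\,y_{1-d,d}.
\end{aligned}
$$
Put $\mu_d=a_d/q_d$, $\delta=\mu_1-\mu_0$ and $w=P(G=cl\mid X)$. Assumption 6 yields
$$\tau=E(w\delta)/E(w).\tag{1}$$

The four complier strata have conditional probabilities
$$w,\qquad q_1-w,\qquad q_0-w,\qquad p_c-q_1-q_0+w.\tag{2}$$
These are nonnegative exactly when $w$ lies between the Fréchet bounds
$$w_-=\max(q_1+q_0-p_c,0),\qquad w_+=\min(q_1,q_0).$$
The function $w_+|\delta|$ is at most $|a_1|+|a_0|$, so it is integrable.

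Conversely, every measurable $w$ between these bounds with $E(w)>0$ is compatible with the data. To see this, start from any model satisfying Assumptions 1–7. Keep the law of $(X,Z)$ and of the non-compliers, and give the complier strata the probabilities (2). For a complier with $S(d)=1$, draw $Y(d)$ from its original law given $\{X,c,S(d)=1\}$, whatever the value of $S(1-d)$. This preserves the law of $(X,Z,D,S,Y)$ and enforces Assumption 6. Finally, keep the conditional law of $(\Delta_S,\Delta_Y)$ given these five variables.

The identified set is therefore the range of (1) over a convex set of weights, and so it is an interval. We find its endpoints by the standard fractional-programming argument (Dinkelbach, 1967; see Aronow and Lee, 2013, for weighted means). Let
$$\Psi_+(t)=E\max\{w_-(\delta-t),\,w_+(\delta-t)\},$$
and define $\Psi_-(t)$ with a minimum. These are the largest and smallest values of $E\{w(\delta-t)\}$ over $w_-\le w\le w_+$. Hence every compatible effect is at most $t$ if and only if $\Psi_+(t)\le0$, and at least $t$ if and only if $\Psi_-(t)\ge0$. Both functions are continuous, and for $t<t'$,
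$$\Psi_\pm(t)-\Psi_\pm(t')\ge(t'-t)E(w_-),\qquad 
\Psi_+(t)-\Psi_-(t)=E\{(w_+-w_-)|\delta-t|\}.\tag{3}$$
The identified set is $\{t\}$ exactly when $\Psi_+(t)=\Psi_-(t)=0$. Under Assumption 8, $w=\xi q_0$ and $\xi$ cancels from (1). We have proved the following.

**Theorem 1.** *Suppose Assumptions 1–7 hold.*

*(a) The identified set of $\tau$ is an interval with endpoints*
$$\tau_-=\sup\{t:\Psi_-(t)\ge0\},\qquad \tau_+=\inf\{t:\Psi_+(t)\le0\}.$$
*If $E(w_-)>0$, both endpoints are attained and are the unique zeros of $\Psi_-$ and $\Psi_+$.*

*(b) The PACE is point identified if and only if some constant $t$ satisfies $(w_+-w_-)(\delta-t)=0$ almost surely and $E\{w_-(\delta-t)\}=0$. In that case $\tau=t$.*

*(c) If Assumption 8 also holds, then $\tau=E(q_0\mu_1-a_0)/E(q_0)$.*

**Remark 1.** For constant $X$, part (b) holds with $t=\delta$, which recovers the identification result of Liu et al. Now suppose that $0<q_d<p_c$ for both $d$ wherever $p_c>0$. Since $w_+-w_-=\min(q_1,q_0,p_c-q_1,p_c-q_0)$, the PACE is then identified exactly when $\delta(X)$ is constant among compliers.

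**Remark 2.** If $E(w_-)>0$, then (3) gives, for every $t\in[\tau_-,\tau_+]$,
$$\tau_+-\tau_-\le E\{(w_+-w_-)|\delta-t|\}/E(w_-).\tag{4}$$
The interval is thus short when deaths are rare or when the conditional effects vary little.

**Remark 3.** Wrongly assuming monotone survival can reverse the sign of the effect. Take full compliance and two equally likely levels. At the first, nobody dies and $\delta=-0.1$. At the second, $q_1=q_0=0.6$ and $\delta=0.3$. The data are compatible with monotonicity, which gives $\tau=1/20$. The identified set is $[-1/30,\,1/20]$.

## 3 Estimation and inference

Let $X\in\{1,\dots,K\}$ have an unknown distribution, let $Y\in[0,1]$, and put $L=\log(eK)$. Fix $\eta\in(0,1/4]$. Constants in $\lesssim$ and $\asymp$ depend only on $\eta$.

Our estimators use subsamples of Poisson size, so that different levels contribute independently. They return zero if the subsamples would need more individuals than are available, or if $n$ is below a constant.

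### 3.1 The sharp bounds

Let $\mathcal P_K$ consist of the models satisfying Assumptions 1–7 in which
$$P(Z=z\mid X),\quad P(\Delta_S=1\mid X,Z,D),\quad P(\Delta_Y=1\mid X,Z,D,S=1),\quad E(w_-)$$
are all at least $\eta$. The assignment and response probabilities are unknown. We observe $n$ independent individuals.

Replace each recorded $Y$ by a Bernoulli draw with mean $Y$. Each $(Z,D)$ cell then has five categories: survival missing, dead, alive with missing outcome, $Y=0$ and $Y=1$. Keep a Poisson$(n/2)$ number of individuals. The twenty counts $N_{kj}$ at level $k$ are independent Poisson variables with a mean vector $\lambda_k$, and
$$\Psi_+(t)=\frac2n\sum_kf_t(\lambda_k),\qquad f_t(\lambda)=|\lambda|_1\max\{w_-(\delta-t),w_+(\delta-t)\}.$$
Here $w_\pm$ and $\delta$ are computed from the category probabilities $\lambda/|\lambda|_1$. Supplement A extends $f_t$ to a Lipschitz function on $\mathbb R^{20}$.

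Draw $U_{kj}\ge0$ so that $U_{kj}^2$ is chi-squared with $2N_{kj}+1$ degrees of freedom. By the Poisson mixture formula for the noncentral chi-squared law, $U_{kj}$ is distributed exactly as the absolute value of a $N(\sqrt{2\lambda_{kj}},1)$ variable. We can therefore use a Gaussian deconvolution kernel (Stefanski and Carroll, 1990).

Fix a real, smooth, radial function $\chi$ supported in the unit ball of $\mathbb R^{20}$, with $\chi(0)=1$. Put $\Omega=(L/2)^{1/2}$, and let $H$ have Fourier transform $\chi(\omega/\Omega)e^{|\omega|^2/2}$. With $F_t(u)=f_t(u_1^2/2,\dots,u_{20}^2/2)$, define
$$\widehat\Psi(t)=\frac2n\sum_k(F_t*H)(U_k),\qquad 
\widehat\tau_+=-1+\int_{-1}^11\{\widehat\Psi(t)>0\}\,dt.$$
To obtain $\widehat\tau_-$, apply this construction to $1-Y$ and change the sign.

**Theorem 2.** *For all $n,K\ge1$ and for either endpoint,*
$$\inf_{\widetilde\tau}\ \sup_{\mathcal P_K}E|\widetilde\tau-\tau_\pm|\ \asymp\ \min\left\{1,\sqrt{\frac K{nL}}\right\},$$
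*where the infimum is over all estimators. The estimators $\widehat\tau_\pm$ attain this rate.*

**Remark 4.** Uniformly consistent estimation is possible exactly when $K=o(n\log n)$, so there may be more levels than individuals. By Markov's inequality, widening $[\widehat\tau_-,\widehat\tau_+]$ by a constant multiple of the rate gives a finite-sample confidence interval for the whole identified set.

**Remark 5.** Suppose instead that $X\in[0,1]^{d_X}$ and that the twenty category probabilities are Hölder of order $s\le1$. Grouping $X$ into $K$ equal cubes changes $\Psi_+$ by $O(K^{-s/d_X})$, because $f_t$ is Lipschitz. Supplement A then gives the upper bound $O\{(n\log n)^{-s/(2s+d_X)}\}$, with no condition on the distribution of $X$.

### 3.2 The point-identified effect

As in Theorem 2 of Liu et al., suppose now that the experiment is completely randomized and nothing is missing. The arms are independent samples of sizes $n_0,n_1\ge\eta n$, with $n=n_0+n_1$.

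Call level $k$ *weak* if $q_1(k)<\eta\{1-p_c(k)\}$. Let $\mathcal Q_{K,\rho}$ consist of the models satisfying Assumptions 1–6 and 8 with
$$P(G=cl)\ge\eta,\qquad P\{D(1)=D(0),\ X\text{ is weak}\}\le\rho.$$
Taking $\rho=1$ leaves weak levels unrestricted. The usual positivity condition $\min_kq_1(k)\ge\eta$ allows $\rho=0$. In this class $\xi\ge\eta$, so
$$Q:=E(q_0)\ge\eta,\qquad \vartheta:=q_0/q_1\le1/\eta.$$

By Theorem 1(c), the difficult term is $q_0a_1/q_1$. To estimate the reciprocal, we combine the identity $1/q=\int_0^\infty e^{-sq}ds$ with Chebyshev weights. As in Andrews and Armstrong (2017), the known sign of the denominator is essential. Let $\ell=1+\lfloor(\log K)/10\rfloor$, and define $\gamma_1,\dots,\gamma_\ell$ by
$$\sum_{j=1}^\ell\gamma_jx^j=x\,\mathsf U_{\ell-1}(\sqrt x)^2/\ell^2,\qquad \mathsf U_{\ell-1}(\cos\theta)=\frac{\sin\ell\theta}{\sin\theta}.\tag{5}$$

In arm $z$, reserve $\lfloor n_z^{2/3}\rfloor$ individuals. From the others form four folds with independent Poisson$(m_z)$ sizes, where $m_z=(n_z-2n_z^{2/3})/4$. Give individual $i$ the weight $e_i=n/m_1$ if $Z_i=1$, and $e_i=-n/m_0$ otherwise. Put $M=\max_zn/m_z$.

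At level $k$, let $\sum^{(j)}$ and $\prod^{(j)}$ run over the members of fold $j$ in both arms. Set
$$
\begin{gathered}
\widehat v=-\sum\nolimits^{(1)}e_i(1-D_i)S_i,\qquad 
\widehat a=\sum\nolimits^{(2)}e_iD_iS_iY_i,\qquad
\Pi(s)=\prod\nolimits^{(3)}(1-se_iD_iS_i),\\
B=\sum\nolimits^{(4)}(1-Z_i)D_iS_i,\qquad
h=\frac1{6M\sqrt{\ell(\ell+B)}},\qquad
\widehat r=\sum_{j=1}^\ell\gamma_j\int_0^{jh}\Pi(s)\,ds.
\end{gathered}
$$
Let $T_k$ be the average of $\widehat v\,\widehat a\,\widehat r$ over the four cyclic relabellings of the folds.

The reserve is used for a regression adjustment. Define
$$\varphi=\vartheta(X)DS\{Y-\mu_1(X)\}+(1-D)S\{Y-\mu_1(X)+\tau\},\qquad 
g(x)=\sum_z\frac{n_{1-z}}nE(\varphi\mid X=x,Z=z).$$
Half of the reserve gives an estimate $\widehat\varphi$. It uses the sample analogues of $\mu_1$ and $\vartheta$, clipped to $[0,1]$ and $[0,1/\eta]$, and estimates $\tau$ by (6) below with $\widehat g=0$. Averaging $\widehat\varphi$ by level and arm in the other half gives $\widehat g$. With sums over all four folds, put
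$$\widehat Q=-\frac1{4n}\sum_ie_i(1-D_i)S_i,\qquad
\widehat\tau=\frac1{n\widehat Q}\left[\sum_kT_k+\frac14\sum_ie_i\{(1-D_i)S_iY_i-\widehat g(X_i)\}\right].\tag{6}$$
We clip $\widehat\tau$ to $[-2,2]$ and set it to zero if $\widehat Q=0$. Finally, let
$$\sigma^2=Q^{-2}\sum_z\frac n{n_z}E[\{\varphi-g(X)\}^2\mid Z=z],$$
and let $\widehat\sigma^2$ be its sample analogue outside the reserve, using $\widehat Q$, $\widehat\varphi$ and $\widehat g$.

**Theorem 3.** *(a) For all $n\ge2$, $K\ge1$ and $\rho\in[0,1]$,*
$$\inf_{\widetilde\tau}\ \sup_{\mathcal Q_{K,\rho}}E|\widetilde\tau-\tau|\ \asymp\ \min\left\{1,\ \frac1{\sqrt n}+\frac K{nL}+\sqrt{\frac{\rho K}{nL^3}}\right\}.$$
*The estimator $\widehat\tau$, which does not use $\rho$, attains this rate. The lower bound holds even under monotone survival.*

*(b) Along any sequence of models in $\mathcal Q_{K,\rho}$ with $K=o(\sqrt n\log n)$, $\rho K/L^3\to0$ and $\sigma$ bounded away from zero,*
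$$\sqrt n(\widehat\tau-\tau)/\widehat\sigma\ \to_d\ N(0,1).$$

**Remark 6.** If $K=1$, Assumption 8 is automatic and the single level is not weak. Moreover,
$$\varphi/Q=DS(Y-\mu_1)/q_1+(1-D)S(Y-\mu_0)/q_0.$$
Thus $\sigma^2$ is the delta-method variance of the estimator of Liu et al. based on sample means, and part (b) recovers their limit law for bounded outcomes.

**Remark 7.** A uniform root-$n$ rate is possible if and only if $K=O(\sqrt n\log n)$ and $\rho K=O(L^3)$. For fixed $\rho>0$ it fails as soon as $K\to\infty$, even if most of the population complies. For fixed $\rho>0$ and $K\le n/L$, the rates in Theorems 2 and 3 differ by a factor of exact order $L$.

## 4 Application to the Job Corps study

Inequality (4) can be evaluated from the summaries in Liu et al., treating the study as completely randomized as they do. Suppose the conditional effects $\delta(X)$ lie in an interval of length $R$. Then
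$$\tau_+-\tau_-\le R\,\frac{E(p_c)-E(q_1)}{E(q_1)+E(q_0)-E(p_c)},$$
provided the denominator is positive. Their take-up rates, $0.888$ and $0.606$, and their employment rates give the following values.

| Year | $E(p_c)$ | $E(q_1)$ | $E(q_0)$ | Bound on the width |
|---|---|---|---|---|
| 3 | 0.282 | 0.255 | 0.234 | $0.13R$ |
| 4 | 0.282 | 0.245 | 0.221 | $0.20R$ |

These are point estimates from rounded figures and ignore sampling error. They apply to any covariates that make Assumption 6 hold. They suggest that dropping monotone employment leaves an interval much shorter than the range of the conditional effects.

## 5 Discussion

Under conditional principal ignorability, the covariate distribution of survived compliers is the only obstacle to identifying the PACE. Theorem 1 describes its effect exactly, and Theorems 2 and 3 give the sampling cost of the adjustment.

There are three limitations. First, principal ignorability is untestable, and its conditional and unconditional versions do not imply each other. Second, both rate theorems assume bounded outcomes, and Theorem 3 also assumes complete randomization and complete data. We have not determined its rate when assignment or response probabilities are unknown functions of $X$. Third, the estimators were designed to attain the rates. Their constants are not optimized, and we have not studied them by simulation.

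# Supplementary material

We write $\|\cdot\|$ for the $L_2$ norm of a random variable. The Poisson subsamples exhaust the data with probability at most $Ce^{-cn^{1/3}}$. Since the estimators are bounded, we may analyse them as if individuals were in unlimited supply.

## A Upper bound in Theorem 2

**Lipschitz property.** Call $\lambda$ admissible if it is a nonnegative multiple of the category probabilities at some level of a model in $\mathcal P_K$. The map $(x,y,z)\mapsto xy/z$ is Lipschitz on the convex cone $\{0\le x,y\le Cz\}$, since it is continuous there and has bounded gradient for $z>0$.

Starting from $|\lambda|_1$, three successive applications of this map give
$$|\lambda|_1p_{zd},\qquad |\lambda|_1p_{zd}s_{zd},\qquad |\lambda|_1p_{zd}s_{zd}y_{zd}.$$
Each time, the first argument is the preceding quantity and the other two are sums of coordinates of $\lambda$. The lower bounds on the assignment and response probabilities allow $C=\eta^{-2}$.

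Hence $|\lambda|_1$ times each of $p_c,q_d,a_d,w_\pm$ is Lipschitz on the admissible set. Since $0\le w_\pm,a_d\le q_d$, one more application handles $|\lambda|_1w_\pm\mu_d$. So $f_t$ is Lipschitz, with a constant $C'\lesssim1$ valid for all $|t|\le1$. Extend it to $\mathbb R^{20}$ by McShane's formula $\inf_{\lambda'}\{f_t(\lambda')+C'|\lambda-\lambda'|\}$, taken over admissible $\lambda'$. Then
$$|F_t(u+y)-F_t(u)|\lesssim|u||y|+|y|^2.\tag{7}$$

**Bias.** Let $u_k=\sqrt{2\lambda_k}$ coordinatewise, so that $\sum_k|u_k|^2=n$. The function $F_t*H$ is even in each coordinate, so we may take $U_k\sim N(u_k,I)$. The convolution of $H$ with the standard normal density has Fourier transform $\chi(\omega/\Omega)$. It is therefore a fixed Schwartz kernel of integral one, at bandwidth $1/\Omega$. By (7),
$$|E(F_t*H)(U_k)-f_t(\lambda_k)|\lesssim|u_k|L^{-1/2}+L^{-1}.$$
These biases sum to at most a constant times $(nK/L)^{1/2}+K/L$.

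**Variance.** By the Cauchy–Schwarz inequality and Plancherel's identity, $\int(1+|y|^2)|H(y)|\,dy$ is bounded by a constant times the order-13 Sobolev norm of the Fourier transform of $H$. That norm is at most $CL^Ce^{\Omega^2/2}\lesssim K^{3/8}$. Since $\int H=1$, (7) gives
$$\|(F_t*H)(U_k)-F_t(u_k)\|^2\lesssim K^{3/4}(1+|u_k|^2).$$
The levels are independent, and $K^{3/4}(K+n)\lesssim K^2/L^2+nK/L$. Thus, uniformly in $t$,
$$\|\widehat\Psi(t)-\Psi_+(t)\|\lesssim\varepsilon:=\sqrt{K/(nL)}+K/(nL).$$

**The endpoint.** By (3), the events $\{\widehat\Psi(t)>0\}$ and $\{\Psi_+(t)>0\}$ can disagree only if $|\widehat\Psi(t)-\Psi_+(t)|\ge\eta|t-\tau_+|$. Chebyshev's inequality gives
$$E|\widehat\tau_+-\tau_+|\lesssim\int\min\{1,\varepsilon^2/(t-\tau_+)^2\}\,dt\lesssim\varepsilon.$$
The error is also at most 2, which completes the bound. ∎

## B Upper bound and normal limit in Theorem 3

Fix a level $k$ and one labelling of the folds. Let $q,v,a,u$ equal $nP(X=k)$ times $q_1(k)$, $q_0(k)$, $a_1(k)$, $1-p_c(k)$, respectively. Put
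$$\beta=nP\{X=k,D(0)=1,S(1)=1\}\le u,\qquad \widehat q=\sum\nolimits^{(3)}e_iD_iS_i.$$
Then $\widehat v,\widehat a,\widehat q$ are independent and unbiased for $v,a,q$. Also $0\le a\le q$ and $v\le q/\eta$. Define the remainder
$$R_k=\widehat v\,\widehat a\,\widehat r-\mu_1\widehat v-\vartheta(\widehat a-\mu_1\widehat q).$$

**Lemma 1.** *Let $u^*=u$ if level $k$ is weak, and $u^*=0$ otherwise. Then*
$$|ER_k|\lesssim\ell^{-1}+\sqrt{u^*}\,\ell^{-3/2},\qquad \|R_k\|\lesssim11^\ell\sqrt{1+u^*}.$$

*Proof.* Setting $x=1$ in (5) gives $\sum\gamma_j=1$. The recurrence $\mathsf U_{j+1}(x)=2x\mathsf U_j(x)-\mathsf U_{j-1}(x)$ gives $\sum|\gamma_j|\le9^\ell$. Let $V=\operatorname{var}(\widehat q)\le M(q+2\beta)$. The Poisson generating function gives
$$E\Pi(s)=e^{-sq},\qquad E\{\Pi(s)\Pi(s')\}=e^{-(s+s')q+ss'V}.\tag{8}$$
The count $B$ is Poisson with mean in $[\beta/M,\beta]$.

*Step 1: bias.* If $q=0$, then $v=a=0$ and $ER_k=0$. Otherwise,
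$$E(\widehat r\mid B)=(1-\psi)/q,\qquad\psi=\sum_j\gamma_je^{-jhq}.$$
By (5) and $|\sin\ell\theta|\le1$, we have $0\le\psi\le\{\ell^2(e^{hq}-1)\}^{-1}$. Since $ER_k=-(va/q)E\psi$ and $e^x-1\ge\max(x,x^2/2)$,
$$|ER_k|\lesssim\min\left\{\frac{E(h^{-1})}{\ell^2},\frac{E(h^{-2})}{\ell^2q}\right\}
\lesssim\min\left\{\frac{\sqrt{\ell+\beta}}{\ell^{3/2}},\frac{\ell+\beta}{\ell q}\right\}.$$
The first expression suffices if the level is weak or if $\beta\le\ell$. In the remaining case $\ell<\beta\le q/\eta$, and the second is $O(1/\ell)$.

*Step 2: an exponential moment.* Let $\Lambda=\exp(2M\beta\ell^2h^2)$. For $0\le s\le\ell h$ we have $sM\le1$, and so
$$e^{-2sq+s^2V}\le\Lambda e^{-sq}.\tag{9}$$
If $B\ge\beta/(2M)$, then $\Lambda^2\le e^{2\ell/9}$. The complementary event has probability at most $e^{-\beta/(8M)}$ by Chernoff's bound, and $\Lambda^2\le e^{\beta/(9M)}$ always. Hence $E\Lambda^2\le2e^{\ell/4}$, and $9^\ell\|\Lambda\|\lesssim11^\ell$.

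Put $N=1+q+u$. Each of $\widehat v,\widehat a,\widehat q$ has variance $O(N)$.

*Step 3: the case $q^2<N$.* By (8), (9) and Minkowski's inequality,
$$\{E(\widehat r^{\,2}\mid B)\}^{1/2}\le9^\ell\Lambda^{1/2}\min(2/q,\ell h).$$
Since $(1+\beta)\ell^2h^2\le\Lambda$, it follows that $(q+\sqrt{1+\beta})\|\widehat r\|\lesssim11^\ell$. Also $\|\widehat a\|\lesssim q+\sqrt{1+\beta}$ and $\|\widehat v\|\lesssim\sqrt N$. Independence gives $\|\widehat v\,\widehat a\,\widehat r\|\lesssim11^\ell\sqrt N$. The linear terms in $R_k$ have norm $O(\sqrt N)$, so $\|R_k\|\lesssim11^\ell\sqrt N$.

*Step 4: the case $q^2\ge N$.* Let $\Pi_1(s)=e^{-sq}\{1-s(\widehat q-q)\}$. Differentiating (8) at $s'=0$ gives $\operatorname{cov}\{\Pi(s),\widehat q\}=-sVe^{-sq}$. Therefore, given $B$ and for $s\le\ell h$,
$$\|\Pi(s)-\Pi_1(s)\|^2=e^{-2sq}(e^{s^2V}-1-s^2V)\le s^4V^2\Lambda e^{-sq}.$$
Since $V\lesssim q^2$, we also have $\|\Pi_1(s)\|\lesssim e^{-sq/2}$. This implies $\int_h^\infty\|\Pi_1(s)\|\,ds\lesssim h^{-2}q^{-3}$.

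Now $\int_0^\infty\Pi_1=1/q-(\widehat q-q)/q^2$ and $\sum\gamma_j=1$. Comparing each integral in $\widehat r$ with $\int_0^\infty\Pi_1$ gives
$$\left\|\widehat r-\frac1q+\frac{\widehat q-q}{q^2}\right\|\lesssim\frac{9^\ell(V\|\Lambda\|+\|h^{-2}\|)}{q^3}\lesssim\frac{11^\ell N}{q^3},$$
because $\|h^{-2}\|\lesssim\ell^2N$. In particular, $\|\widehat r-1/q\|\lesssim11^\ell\sqrt N/q^2$.

Expand $\widehat v\,\widehat a\,\widehat r$ around $(v,a,1/q)$. The constant and linear terms equal $\mu_1\widehat v+\vartheta(\widehat a-\mu_1\widehat q)$, up to an error of norm $O(11^\ell N/q)$. By independence, each higher-order term also has norm $O(11^\ell N/q)$.

Steps 3 and 4 together give $\|R_k\|\lesssim11^\ell\min(\sqrt N,N/q)$. At a weak level, $N\lesssim1+u$. At any other level, $N\lesssim1+q$ and the minimum is $O(1)$. ∎

**Upper bound in part (a).** We have $\sum_ku_k^*\le\rho n$, $\ell\asymp L$ and $121^\ell\lesssim\sqrt K$. Since the levels are independent, Lemma 1 gives
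$$\Big\|\frac1n\sum_kR_k\Big\|\lesssim\frac K{nL}+\sqrt{\frac{\rho K}{nL^3}}+\frac{K^{1/4}\sqrt{K+\rho n}}n\lesssim\frac K{nL}+\sqrt{\frac{\rho K}{nL^3}}=:\varepsilon'.$$
Average over the four labellings. Before clipping, the estimator satisfies
$$\widehat Q(\widehat\tau-\tau)=\frac1{4n}\sum_ie_i\{\varphi_i-\widehat g(X_i)\}+R,\qquad\|R\|\lesssim\varepsilon'.\tag{10}$$
Given the reserve, the sum has mean zero. Indeed, its $\varphi$ part has mean $E(q_0\mu_1-a_0-\tau q_0)=0$, and $X$ has the same law in both arms. The summands are bounded, so the first term in (10) has norm $O(n^{-1/2})$. Also $P(\widehat Q<Q/2)\lesssim1/n$. After clipping, $E|\widehat\tau-\tau|\lesssim\min(1,n^{-1/2}+\varepsilon')$.

**Part (b).** The conditions give $\varepsilon'=o(n^{-1/2})$ and $\rho\to0$. They also give $K=o(n')$, where $n'\asymp n^{2/3}$ is the size of the reserve. The preliminary estimate of $\tau$ is consistent by part (a).

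At a level that is not weak, the clipped estimates of $\mu_1$ and $\vartheta$ have mean squared error $O[\{n'P(X=k)q_1(k)\}^{-1}]$. They enter $\widehat\varphi$ only when $S=1$, and $P(X=k,S=1\mid Z)\lesssim P(X=k)q_1(k)$. These levels therefore contribute $O(K/n')$ to the mean squared error of $\widehat\varphi$. Survivors at weak levels have total probability $O(\rho)$. So $\widehat\varphi$ is $L_2$-consistent in each arm.

Level means of a bounded variable have integrated squared error $O(K/n')$, so $\widehat g$ is also $L_2$-consistent. Replacing $\widehat g$ by $g$ in (10) thus costs $o_p(n^{-1/2})$.

The resulting term is a centred compound Poisson variable with jumps $O(1/n)$ and variance $\{1+o(1)\}Q^2\sigma^2/n$. After standardization its jumps are $O(n^{-1/2})$, so its characteristic function converges to that of $N(0,1)$. Finally, $\widehat Q-Q$ and $\widehat\sigma-\sigma$ tend to zero in probability. ∎

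## C Lower bounds

With one level, full compliance and no deaths, the problem includes estimation of a Bernoulli mean. This gives the lower bound $n^{-1/2}$ and settles the case of bounded $K$. From now on, $K$ exceeds a large absolute constant and $\ell=2\log K$.

### C.1 Two priors

**Lemma 2.** *There are probability laws $\pi_0,\pi_1$ on $\mathbb Z$ with the following properties, where $\nu=\pi_0-\pi_1$ and $c,C>0$ are absolute constants.*

*(i) Both laws have second moment at most $C$.*

*(ii) $\nu(0)\ge c$, $|\nu(j)|\le2\nu(0)$ for all $j$, and $\nu(j)\ge0$ for even $j$.*

*(iii) Let $\lambda(j)=\beta+\kappa(j+J)^2$, where $J$ is an integer and either*
$$\beta=0,\ \ \kappa=\frac1{8\ell},\qquad\text{or}\qquad J=0,\ \ \beta\ge\ell,\ \ \kappa=\frac{\sqrt\beta}{4\ell^{3/2}}.$$
*Draw $j\sim\pi_i$, and then two independent Poisson$\{\lambda(j)\}$ counts. The laws of this pair for $i=0$ and $i=1$ are within $Ce^{-\ell}$ in total variation.*

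*Proof.* Define the entire functions
$$W(z)=\left\{\frac{\sin(z/4)}{z/4}\right\}^4e^{-z^2/(2\ell)},\qquad 
P_z(r,r')=\frac{e^{-2\lambda(z)}\lambda(z)^{r+r'}}{r!\,r'!}.$$
On the lines $z=x\pm i\ell$,
$$|W(z)|\le256|z|^{-4}e^{3\ell/2-x^2/(2\ell)},\qquad|\sin\pi z|\ge\sinh\pi\ell.$$
On the same lines, $|\lambda|-\operatorname{Re}\lambda\le\ell/4+x^2/(4\ell)$. In the first case of (iii), the left side equals $2\kappa\ell^2=\ell/4$. In the second, $\operatorname{Re}\lambda\ge\beta-\kappa\ell^2\ge\beta/2$, so
$$|\lambda|-\operatorname{Re}\lambda\le\frac{(\operatorname{Im}\lambda)^2}{2\operatorname{Re}\lambda}\le\frac{4\kappa^2x^2\ell^2}\beta=\frac{x^2}{4\ell}.$$
Consequently,
$$\sum_{r,r'}|P_z(r,r')|=e^{2(|\lambda|-\operatorname{Re}\lambda)}\le e^{\ell/2+x^2/(2\ell)}.$$

For each $(r,r')$, apply the residue theorem to $\pi W(z)P_z(r,r')/\sin\pi z$ on the strip $|\operatorname{Im}z|\le\ell$. The integrals over vertical sides at half-integers vanish in the limit because of the Gaussian factor. Summing absolute values over $(r,r')$ gives
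$$\sum_{r,r'}\Big|\sum_j(-1)^jW(j)P_j(r,r')\Big|\le Ce^{(2-\pi)\ell}\le Ce^{-\ell}.\tag{11}$$
The same argument with $\lambda\equiv0$ shows that $\epsilon=\sum_j(-1)^jW(j)$ is $O(e^{-\ell})$.

The signed measure $\zeta(j)=(-1)^jW(j)-\epsilon1\{j=0\}$ has total mass zero, and $\zeta(0)\ge1/2$. For $j\ne0$, $0\le W(j)\le\min(1,256j^{-4})$. The positive and negative parts of $\zeta$ therefore have a common mass between $1/2$ and $C$. Normalize them to obtain $\pi_0$ and $\pi_1$. These bounds give (i) and (ii), and (11) gives (iii). ∎

### C.2 Reduction to testing

We specify a population by unnormalized masses. One *reference* level has mass $A=C_0n$ and contains only survived compliers with $Y(1)=Y(0)=0$. Each of $K'\le K-1$ other levels is determined by an index $j_k$, drawn independently from $\pi_0$ or from $\pi_1$.

Observe each arm as a Poisson sample with these masses as intensities. For large $C_0$, both arms contain at least $n$ individuals with probability at least $0.99$. We can then extract a sample for Section 3.2, or a sample for Section 3.1 with assignment probability $1/2$ and no missingness.

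Each construction below has a function $f$ and a scale $\Delta$ with the following properties.

1. The index of a level enters the data only through two counts, as in Lemma 2(iii).
2. The $K'$ levels have expected total mass at most $Cn$.
3. $|\sum_j\nu(j)f(j)|\ge c\Delta$, and $f(j)$ has variance at most $C\Delta^2$ under both priors.
4. When the total mass of the $K'$ levels is at most $A$, the model belongs to the relevant class and $T=\sum_kf(j_k)$ lies in $[0,A]$. The target is a fixed function of $T$ whose derivative is at least $1/(4A)$ on that interval.

These properties imply that the minimax risk is $\gtrsim K'\Delta/n$. Indeed, the two laws of the data are within $CKe^{-\ell}\le0.1$ in total variation. We shall always have $K'\ge\min(K-1,\lfloor\ell\rfloor)$, so $K'$ is large. By the inequalities of Markov and Chebyshev, the following hold together with prior probability at least $0.98$: the mass condition in property 4 is met, and $T$ differs from its mean by at most a quarter of the gap between its two prior means.

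On these events, the targets under the two priors are separated by a constant multiple of $K'\Delta/n$. An estimator whose risk was a sufficiently small multiple of this quantity would give, by thresholding, a test with error probabilities summing to less than $1/2$. This contradicts the total variation bound.

### C.3 Lower bound in Theorem 2

Take
$$\kappa=1/(8\ell),\qquad K'=\min(K-1,\lfloor n\ell\rfloor),\qquad J=\lceil(n\ell/K')^{1/2}\rceil,\qquad \theta(j)=\kappa(j+J)^2.$$
Consider the piecewise linear tent function of $\theta$ that equals one at $\kappa J^2$ and vanishes outside $(\kappa(J-1)^2,\kappa(J+1)^2)$. Evaluated at $\theta(j)$, its integral against $\nu$ is $\nu(0)+\nu(-2J)\ge c$.

The tent is a linear combination of the functions $\min(\theta,\kappa i^2)$ for $i=J-1,J,J+1$, with absolute coefficients summing to at most $4/(\kappa J)$. Hence, for one of the three values $b=\kappa i^2$, the function $f(j)=\min\{\theta(j),b\}$ satisfies $|\sum\nu f|\ge c\kappa J/4$. Also $|f(j)-b|\le4\kappa J(1+|j|)$. So property 3 holds with $\Delta=\kappa J$.

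Let a level with index $j$ contain only compliers, with total mass $\theta(j)+b$. Under treatment, mass $\theta(j)$ survives and has outcome 1. Under control, mass $b$ survives and has outcome 0.

Only the counts of treated survivors and control deaths depend on $j$, and each has mean $\theta(j)$. The expected total mass is $O(K'\kappa J^2)=O(n)$. When this mass is at most $A$, the reference level ensures $E(w_-)\ge1/2$. Theorem 1 gives $\tau_+=T/(A+T)$. All four properties hold, so the risk is at least a constant times
$$K'\kappa J/n\asymp\min\{1,\sqrt{K/(nL)}\}.$$
Replacing $Y$ by $1-Y$ gives the same bound for $\tau_-$. ∎

### C.4 Lower bound in Theorem 3

Put $b=\kappa/16$, with $\kappa$ and $\beta$ chosen below. A level with index $j$ contains:

- survived compliers of mass $b$, with $Y(0)=0$;
- compliers of mass $\kappa j^2$ who survive only under treatment;
- always-takers of mass $\beta$, who survive and have outcome 0;
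- never-takers of mass $\beta$, who die.

In both complier strata, let $Y(1)$ be Bernoulli with mean $b/(b+\kappa j^2)$. Principal ignorability and monotone survival hold.

The index affects only the counts of $\{Z=D=S=1,Y=0\}$ and $\{Z=D=S=0\}$, and each has mean $\beta+\kappa j^2$. The target is $\tau=T/(A+K'b)$, where $f(j)=b/(1+16j^2)\in[0,b]$. By Lemma 2(ii),
$$\sum_j\nu(j)f(j)\ge b\,\nu(0)\Big(1-\frac14\sum_{j\ge1}j^{-2}\Big)\ge b\,\nu(0)/2.$$
So property 3 holds with $\Delta=\kappa$. When the $K'$ levels have total mass at most $A$, the reference level ensures $P(G=cl)\ge1/2$.

First take $\beta=0$, $\kappa=1/(8\ell)$ and $K'=\min(K-1,\lfloor n\ell\rfloor)$. There are no non-compliers, and the expected total mass is $O(K'\kappa)=O(n)$. The risk is at least a constant times
$$K'\kappa/n\asymp\min\{1,K/(nL)\}.$$

Next take $K'=K-1$ and $\beta=\rho n/K'$. If $\beta<\ell$, then $\{\rho K/(nL^3)\}^{1/2}\lesssim K/(nL)$, and there is nothing more to prove. Otherwise let $\kappa=\sqrt\beta/(4\ell^{3/2})\le\beta$. The expected total mass is $O(n)$, and the proportion of non-compliers is at most $2\beta K'/A\le\rho$. The risk is at least a constant times
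$$K'\kappa/n\asymp\sqrt{\rho K/(nL^3)}.$$
Together with the bound $n^{-1/2}$, these two bounds complete the proof of Theorem 3(a). ∎
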